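# Sampling recovery on classes with a structural condition: the power of the logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear sampling recovery on the classes $\mathbf W^{a,b}_{A_\beta}(\Psi)$, which are defined by conditions on the coefficients in dyadic hyperbolic layers. Solodov and Temlyakov bounded the recovery error using $v(\log v)^4$ samples for $v$ terms, and $v(\log v)^3$ samples for the trigonometric system. For a family of systems that includes the trigonometric and Walsh systems in dimension $d\ge2$, we reduce the exponent of this oversampling to $(\kappa-(d-1)a)_+/(a+\kappa)<1$, where $\kappa=1/\beta-1/2$, at the price of a power of $\log\log v$. In $L_2$ the resulting power of the logarithm is optimal for the Walsh system for all parameters, and for the trigonometric system when $(d-1)a\ge\kappa$. When $(d-2)a<\kappa$, independent uniform points cannot attain it.

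*Keywords and phrases:* sampling recovery, sampling discretization, hyperbolic cross, barrier method.

## 1 Introduction

We continue the study of the classes introduced by Solodov and Temlyakov [15]. Our aim is to find the logarithmic factor in the error of optimal recovery.

Throughout, $d\ge2$, $\Omega=[0,1)^d$ carries the Lebesgue measure $\mu$, and $a>0$, $b\in\mathbb R$, $0<\beta\le1$, $2\le p<\infty$. Constants, including those implied by $\ll,\gg,\asymp$, may depend on these parameters and on the constants of the system. The number $m$ of samples is always sufficiently large. The quantity of interest is
$$
\varrho_m^o(\mathbf F,L_p):=\inf_{\xi^1,\dots,\xi^m\in\Omega}\ \inf_{\mathcal M:\mathbb C^m\to L_p}\ \sup_{f\in\mathbf F}\|f-\mathcal M(f(\xi^1),\dots,f(\xi^m))\|_p .
$$

For $\mathbf s\in\mathbb N_0^d$ put $|\mathbf s|:=s_1+\dots+s_d$ and
$$
\rho(\mathbf s):=\{\mathbf k\in\mathbb Z^d:[2^{s_i-1}]\le|k_i|<2^{s_i},\ i=1,\dots,d\},\qquad Q_j:=\bigcup_{|\mathbf s|\le j}\rho(\mathbf s).
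$$
Let $\Psi=\{\psi_{\mathbf k}\}_{\mathbf k\in\mathbb Z^d}$ be a system of Borel functions, and let $f=\sum a_{\mathbf k}\psi_{\mathbf k}$ with $\sum|a_{\mathbf k}|<\infty$. We write
$$
|f|_r:=\Big(\sum|a_{\mathbf k}|^r\Big)^{1/r},\qquad f_{\mathbf s}:=\sum_{\mathbf k\in\rho(\mathbf s)}a_{\mathbf k}\psi_{\mathbf k},\qquad f_j:=\sum_{|\mathbf s|=j}f_{\mathbf s}.
$$
The class $\mathbf W^{a,b}_{A_\beta}(\Psi)$ consists of the $f$ with $|f_j|_\beta\le2^{-aj}\max(j,1)^{(d-1)b}$ for all $j\ge0$. To compare results, we put
$$
\kappa:=\frac1\beta-\frac12,\qquad\theta:=\frac12-\frac1p,\qquad\omega:=1-\frac{\theta}{a+\kappa},
$$
$$
\mathcal E_m(z):=m^{-(a+\kappa-\theta)}(\log m)^{(d-1)b+z}.
$$

**Theorem 1.1** ([15, Theorems 1.2 and 1.3]). *For a uniformly bounded Riesz system $\Psi$ and $m\ge cv(\log 2v)^4$,*
$$
\varrho_m^o(\mathbf W^{a,b}_{A_\beta}(\Psi),L_p)\ll\mathcal E_v((d-1)a).\tag{1.1}
$$
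*For the trigonometric system, $m\ge cv(\log 2v)^3$ suffices.*

Our main result concerns uniformly bounded Riesz systems (Conditions A and B of Section 3) whose blocks satisfy a Plancherel–Pólya inequality (Condition C). The trigonometric system $\mathcal T^d$ and the Walsh system $\mathcal W^d$ are examples.

**Theorem 1.2.** *If $\Psi$ satisfies Conditions A, B and C, then*
$$
\varrho_m^o(\mathbf W^{a,b}_{A_\beta}(\Psi),L_p)\ll\mathcal E_m\big(\omega\max\{(d-1)a,\kappa\}\big)\,(\log\log m)^C.\tag{1.2}
$$

In particular, (1.1) holds, even with $\omega(d-1)a$ in place of $(d-1)a$, as soon as
$$
m\ge v(\log v)^\zeta(\log\log v)^{C'},\qquad\zeta:=\frac{\max\{\kappa-(d-1)a,\,0\}}{a+\kappa}<1 .
$$
We complement this with lower bounds.

**Theorem 1.3.** *Write $\varrho_m:=\varrho_m^o(\mathbf W^{a,b}_{A_\beta}(\Psi),L_p)$.*

(i) *If $p=2$ and $\Psi$ satisfies Conditions A and B, then $\varrho_m\gg\mathcal E_m((d-1)a)$.*

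(ii) *If $\Psi=\mathcal W^d$, then $\varrho_m\gg\mathcal E_m(\kappa-\theta)$.*

(iii) *If $\Psi=\mathcal W^2$, then $\varrho_m\gg\mathcal E_m(\omega a)(\log\log m)^{-C}$.*

(iv) *Let $\Psi=\mathcal T^d$ or $\mathcal W^d$. With probability tending to one, every recovery map based on $m$ independent uniform points has worst-case error $\gg\mathcal E_m(\omega(a+\kappa))$.*

Thus the power of $\log m$ in (1.2) is exact in three situations:

- for $p=2$ and the Walsh system, with all $d,a,b,\beta$;
- for $p=2$ and $(d-1)a\ge\kappa$, with every system in Theorem 1.2, including $\mathcal T^d$;
- for all $2\le p<\infty$ and $a\ge\kappa$, with the system $\mathcal W^2$.

By (iv), independent uniform points lose a power of $\log m$ against (1.2) whenever $(d-2)a<\kappa$, hence always when $d=2$. For example, take $\mathcal T^2$, $\beta=1$, $b=0$, $p=2$. The exponent of $\log m$ given by Theorem 1.1 is $4a+3/2$, and independent points cannot go below $a+1/2$. We obtain $\max\{a,1/2\}$.

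We do not determine the power of $\log\log m$, and we do not claim sharpness of (1.2) outside the three situations above. Our recovery map returns any function of the class that interpolates the data. We do not prove that the greedy algorithm used in [15] achieves (1.2).

## 2 Historical remarks

A survey of the subject is [7], and lower bounds for classes with a structural condition are discussed in [8]. Dai, Ran and Temlyakov [5] replaced the exponent $4$ in Theorem 1.1 by $3$, under weaker assumptions on the system. Burstein, Iosevich and Krause [3], improving [11], proved that $Cv\log(2v)\log(2eN/v)$ random rows of an $N\times N$ Fourier or Walsh matrix give the restricted isometry property of order $v$. Theorem 1.2 is stronger than (1.1) would be even under the condition $m\ge cv\log v$.

For the closely related mixed Wiener spaces, Moeller [14] showed that the Gelfand numbers in $L_p$ have order $\mathcal E_m((d-1)(a-\theta))$, where $b=0$ and $a>\theta$. The upper bound for the sampling numbers recorded there has oversampling exponent $3$. The unit balls of those spaces lie in multiples of $\mathbf W^{a,0}_{A_\beta}(\mathcal T^d)$, so Theorem 1.2 applies to them too.

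Several ideas in our proofs come from earlier work. Lemma 5.1 adapts the descent argument of [3], in which one potential pays for corrections at all amplitudes; we use the $q$-norm perceptron [9] for it. Lemma 5.2 adapts the barrier method of Batson, Spielman and Srivastava [2], in the randomized form of Lee and Sun [13], to many subspaces and bounded weights. For $\mathcal T^d$, inequality (5.9) is Temlyakov's Nikol'skii inequality for hyperbolic crosses [16].

In Theorem 1.3, part (i) is the usual dimension count. Part (ii) is Bourgain's example for the Walsh system (see [10]). Part (iii) uses a determinant argument from online row sampling [4], with integrality exploited as in [17]. Part (iv) is the known obstruction from gaps between random points (see [12]). The main new step is Lemma 5.3, together with its combination with Lemma 5.2.

## 3 Some definitions and notations

Let $\Psi(Q):=\operatorname{span}\{\psi_{\mathbf k}:\mathbf k\in Q\}$. We have $\#\rho(\mathbf s)=2^{|\mathbf s|}$ and $\#Q_j\asymp2^jj^{d-1}$. Let $\mathcal D_{\mathbf s}$ be the partition of $\Omega$ into dyadic boxes with sides $2^{-s_1},\dots,2^{-s_d}$. For $g\in\Psi(\rho(\mathbf s))$, let $g^*$ equal $\sup_I|g|$ on each $I\in\mathcal D_{\mathbf s}$.

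**Condition A.** $|\psi_{\mathbf k}(x)|\le1$ for all $\mathbf k$ and $x$.

**Condition B.** $R_1|f|_2\le\|f\|_2\le R_2|f|_2$ for all finite sums $f$, where $0<R_1\le R_2<\infty$.

**Condition C.** $\|g^*\|_2\le K|g|_2$ for all $\mathbf s$ and all $g\in\Psi(\rho(\mathbf s))$.

To check Condition C for $\mathcal T^d=\{e^{2\pi i(\mathbf k,x)}\}$, apply
$$\sup_I|g|^2\le2|I|^{-1}\int_I|g|^2+2|I|\int_I|g'|^2$$
in each variable and use Parseval's identity.

The system $\mathcal W^d$ is the tensor product of Walsh–Paley systems. Here $k\ge0$ labels the function with Paley number $2k$, and $k<0$ labels the one with number $2|k|-1$. Elements of $\mathcal W^d(\rho(\mathbf s))$ are constant on the boxes of $\mathcal D_{\mathbf s+(1,\dots,1)}$, so $K=2^{d/2}$ works. A function constant on the boxes of $\mathcal D_{\mathbf s}$ has at most $2^{|\mathbf s|}$ Walsh terms, all in blocks $\rho(\mathbf s')$ with $\mathbf s'\le\mathbf s$.

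Write $\mathbf s\wedge\mathbf s'$ for the coordinatewise minimum. Suppose $F$ and $F'$ are constant on the boxes of $\mathcal D_{\mathbf s}$ and $\mathcal D_{\mathbf s'}$, respectively. On a box $I\in\mathcal D_{\mathbf s\wedge\mathbf s'}$ they depend on disjoint sets of variables, so
$$
\mu(I)\int_IFF'\,d\mu=\int_IF\,d\mu\int_IF'\,d\mu.\tag{3.1}
$$

Finite families $X$ of points are counted with multiplicity. We write $\mu_X$ for the uniform probability measure on $X$, and $\|\cdot\|_X$ for the norm of $L_2(\mu_X)$.

**Parameters.** By monotonicity of $\varrho_m^o$, we may take $m=2^\ell$. Fix an integer $\Lambda\ge2$, on which constants may depend, and put
$$
\lambda:=\lceil\log_2\ell\rceil,\quad\varepsilon:=\lambda^{-12},\quad G:=\ell^{4d},\quad j_0:=\ell-(d-1)\lambda,\quad J:=\ell+\Lambda\lambda,
$$
$$
h_j:=\min\{\ell,\max\{1,2^{(\ell-j)/(d-1)}\}\},\qquad w_j:=\begin{cases}(\ell/h_j)^{1/2},&j\le J,\\ \ell,&j>J.\end{cases}
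$$
On $\Psi(Q_{\Lambda\ell})$ define
$$
A(f):=\frac1{\varepsilon\sqrt m}\sum_jw_j|f_j|_1,\qquad\|f\|_*:=|f|_2+A(f).
$$
Split $Q_{\Lambda\ell}$ into the $O(\lambda)$ sets
$$
\Gamma_{j_0}:=Q_{j_0},\qquad\Gamma_j:=Q_j\setminus Q_{j-1}\quad(j_0<j\le J),\qquad\Gamma_{J+1}:=Q_{\Lambda\ell}\setminus Q_J,
$$
and let $\mathcal B_j:=\{u\in\Psi(\Gamma_j):\|u\|_*\le1\}$. Every $u\in\mathcal B_j$ satisfies
$$
|u|_2\le1,\qquad\sup|u|\le|u|_1\le\varepsilon\sqrt m/w_j.\tag{3.2}
$$

We call $j$ *low* if $h_j\ge\lambda^{10}$, and *high* otherwise. For low $j$ put $\gamma_j:=\lceil h_j\lambda^{-8}\rceil$. Then
$$
j<\ell,\qquad\lambda^2\le\gamma_j\le\ell,\qquad\gamma_j^{d-1}2^j\ll m\lambda^{-8}.\tag{3.3}
$$

**Definition 3.1.** Let $j_0\le j'\le j\le J+1$. A pair $(u,v)\in\mathcal B_{j'}\times\mathcal B_j$ is *admissible of type $(j',j)$* in either of two cases: $j$ is high; or $j$ is low and $\|\mathbf s-\mathbf s'\|_\infty\ge\gamma_j$ whenever $u_{\mathbf s}\ne0$ and $v_{\mathbf s'}\ne0$. For such a pair put
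$$P_t:=\{x:\min(|u(x)|,|v(x)|)\ge t\}.$$

There are $O(\lambda^2)$ types. From now on $t$ runs over the set $\mathcal H$ of powers of $2$ in $[1/\ell,\varepsilon\sqrt m]$. Note that $\#\mathcal H\le\ell$ and $\sum_tt^2\le2\varepsilon^2m$.

**Definition 3.2.** A *scheme* on a set $\mathcal P$ assigns an object $O_t(\pi)$ to each $\pi\in\mathcal P$ and $t\in\mathcal H$. It has *cost at most $c$* if there are functions $L_t$ on the sets of values of the $O_t$ such that
$$
\sum_Oe^{-L_t(O)}\le1\quad\text{for each }t,\qquad\sum_tt^2L_t(O_t(\pi))\le cm\quad\text{for each }\pi.
$$

We usually omit $\pi$. We use two rules.

**(R1)** Costs add when schemes are paired. If $O'_t$ is determined by $(O_\tau)_{\tau\ge t}$, its cost is at most twice that of $O_t$. Indeed, take for $L'_t(O')$ the infimum of $\sum_{\tau\ge t}L_\tau(O_\tau)$ over the sequences producing $O'$, and use $\sum_{t\le\tau}t^2\le2\tau^2$.

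**(R2)** Put $x_t(O):=L_t(O)+2\ln\ell$. Then $\sum_t\sum_Oe^{-x_t(O)}\le1/\ell$, which allows union bounds. Moreover, $\sum_tt^2x_t(O_t)\le(c+4\varepsilon^2\lambda)m$.

## 4 Some known results

**Theorem 4.1** ([6]; see [15, Theorem 5.2]). *Let $\varphi_1,\dots,\varphi_N$ satisfy $|\varphi_i|\le1$ and $\sum|c_i|^2\le K_0\|\sum c_i\varphi_i\|_2^2$, where $K_0\ge1$. Let $1\le n\le N$ and*
$$
M\ge CK_0n\log N\,\log^2(2K_0n)\,(\log(2K_0n)+\log\log N).
$$
*Let $X$ consist of $M$ independent $\mu$-distributed points. With probability at least $1-2\exp(-cM/(K_0n\log^2(2K_0n)))$, every $n$-term combination $f$ of the $\varphi_i$ satisfies*
$$
\tfrac12\|f\|_2^2\le\|f\|_X^2\le\tfrac32\|f\|_2^2.\tag{4.1}
$$

The cited statement concerns continuous functions on a compact set. The form above follows by applying it to the image of $\mu$ under $(\varphi_1,\dots,\varphi_N)$.

We use the Lieb–Thirring inequality (see [1]). For positive definite matrices $S,T$ and $k\in\mathbb N$,
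$$
\operatorname{tr}(TST)^k\le\operatorname{tr}(T^{2k}S^k).\tag{4.2}
$$
We also use the standard smoothness of $\Phi(y):=\frac12\|y\|_q^2$ on $\mathbb C^N$ for $q\ge2$:
$$
\Phi(y+z)\le\Phi(y)+\operatorname{Re}\langle\nabla\Phi(y),z\rangle+\tfrac q2\|z\|_q^2.\tag{4.3}
$$

## 5 New results

Theorem 1.2 will follow from a discretization theorem.

**Theorem 5.1.** *Let $\Psi$ satisfy Conditions A, B and C. There is a positive measure $\nu$, supported on at most $m$ points and of total mass at most $3$, such that all $f\in\Psi(Q_{\Lambda\ell})$ satisfy*
$$
|f|_2\ll\|f\|_{L_2(\nu)}+A(f),\qquad\|f\|_{L_2(\nu)}\ll|f|_2+A(f).
$$

We first take $Gm$ independent points and then select $m$ of them adaptively. The selection controls products of nearby blocks. For distant blocks, (3.1) shows that two polynomials are simultaneously large only on a few large boxes or on a set of very small measure. The boxes are cheap to describe, and the small set contains few sample points.

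### 5.1 Two general lemmas

**Lemma 5.1.** *Let $Y\subset\Omega$ be finite. Let $E_t\subset Y$ be a scheme on $\mathcal P$ of cost at most $c$, with $\#E_t\le Rm/t^2$, where $R\ge\ell$. Let $u=u(\pi)\in\mathcal B_j$ and $0<\eta\le1$. Then there are functions $u_t$ on $Y$ with $|u-u_t|\le\eta t$ on $E_t$, such that the scheme $(E_t,u_t)$ has cost*
$$
\ll c+\varepsilon^2+\eta^{-2}\varepsilon^2\lambda\,\frac{h_j}{\ell}\log R .
$$

*Proof.* Let $N:=\#\Gamma_j$ and $\alpha:=\varepsilon/w_j$. Take $q:=\lambda$ if $j\le J$, and $q:=\ell$ if $j=J+1$. In both cases
$$(N/(\alpha^2m))^{2/q}\ll1,\qquad q\alpha^2\le\varepsilon^2\lambda h_j/\ell.$$
Let $\hat u$ be the coefficient vector of $u$, and put $H:=qN^{2/q}$ and $q':=q/(q-1)$. Hölder's inequality and (3.2) give
$$
H\|\hat u\|_{q'}^2\le H(\alpha^2m)^{1-2/q}\ll m\varepsilon^2\lambda h_j/\ell.\tag{5.1}
$$

Put $\psi(x):=(\overline{\psi_{\mathbf k}(x)})_{\mathbf k\in\Gamma_j}$, so that $u(x)=\langle\hat u,\psi(x)\rangle$. For $y\in\mathbb C^N$ put $u^y(x):=\langle\nabla\Phi(y),\psi(x)\rangle$.

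Start from $y=0$ and run through $t\in\mathcal H$ in decreasing order. While some $x\in E_t$ has $|u(x)-u^y(x)|>\eta t$, choose $\varsigma\in\{\pm1,\pm i\}$ with $\operatorname{Re}\bar\varsigma(u(x)-u^y(x))\ge\eta t/2$, and replace $y$ by
$$y+\frac{\eta t}{2H}\,\varsigma\,\psi(x).$$
When no such $x$ remains, put $u_t:=u^y$ and pass to the next $t$.

By (4.3), each step lowers $\Phi(y)-\operatorname{Re}\langle\hat u,y\rangle$ by at least $\eta^2t^2/(8H)$. This quantity starts at $0$ and is never below $-\frac12\|\hat u\|_{q'}^2$. Hence the numbers $n_t$ of steps satisfy
$$
\sum_tt^2n_t\le4\eta^{-2}H\|\hat u\|_{q'}^2.\tag{5.2}
$$

Let $D_t$ be the multiset of pairs $(x,\varsigma)$ used at stage $t$. For a fixed set $E$, the numbers $R^{-3\#D}(1-R^{-3})^{4\#E}$ sum to one over all multisets $D$ in $E\times\{\pm1,\pm i\}$. So for the scheme $(E_t,D_t)$ we may use the function
$$L_t(E_t)+3n_t\ln R+8R^{-3}\#E_t.$$
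Its last term contributes at most $8/\ell\le\varepsilon^2$ to the cost. Finally, $u_t$ is determined by $(D_\tau)_{\tau\ge t}$. Now apply (R1), (5.1) and (5.2). ∎

**Lemma 5.2.** *Let $\#X\ge m$. Let $V_1,\dots,V_n\subset L_2(\mu_X)$ be nonzero subspaces on which $\max_X|g|^2\le D\|g\|_X^2$. Let $0<\delta\le1$ and $k:=\lceil\log_28n\rceil$, and assume $m\ge200kD\delta^{-2}$. There is a random positive measure $\nu$ on $X$ with at most $m$ atoms, each of mass at most $3/m$, with the following properties.*

(a) *With probability at least $3/4$, we have $|\int g\bar g'\,d(\nu-\mu_X)|\le\delta\|g\|_X\|g'\|_X$ whenever $g,g'$ belong to the same $V_i$.*

(b) *For each real $\phi$ with $|\phi|\le H$ and each $x>0$, with probability at least $1-e^{-x}$,*
$$
\int\phi\,d(\nu-\mu_X)\le\delta\int|\phi|\,d\mu_X+\frac{2Hx}{\delta m}.
$$

*Proof.* We draw $\xi^1,\dots,\xi^m$ successively. Given the past, $\xi^i$ has a density $\pi_i\ge1/2$ with respect to $\mu_X$, specified below. Let $\mathbb E_i$ denote the corresponding conditional expectation. Put $c_i:=1/\pi_i(\xi^i)\le2$ if $\xi^i$ has not been drawn before, and $c_i:=0$ otherwise. Writing $[\xi]$ for the unit mass at $\xi$, define
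$$
\nu:=\mu_X+\frac1m\sum_{i=1}^m\big(c_i[\xi^i]-\mathbb E_i\,c_i[\xi^i]\big).
$$
The measure $\mathbb E_i\,c_i[\xi^i]$ is the restriction of $\mu_X$ to the points not yet drawn. Thus $\nu$ is positive and supported on the drawn points, and its atoms are at most $2/m+1/\#X$.

For (b), put $s:=\delta/(2H)$ and $y_i:=c_i\phi(\xi^i)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_ie^{s(y_i-\mathbb E_iy_i)}\le\exp\Big(s\delta\int|\phi|\,d\mu_X\Big).$$
Iteration and Markov's inequality give (b).

For (a), let $e(x)$ be the column of values of an orthonormal basis of one of the subspaces. Then $\int ee^*d\mu_X=\mathrm{Id}$ and $|e|^2\le D$, and the subspace has dimension at most $D$. For each subspace and each choice of sign put
$$
B_0:=\frac\delta2\mathrm{Id},\qquad B_i:=B_{i-1}+\frac\delta{2m}\mathrm{Id}\mp\frac1m\big(c_i\,ee^*(\xi^i)-\mathbb E_i\,c_i\,ee^*(\xi^i)\big).
$$
Property (a) holds if all $2n$ matrices $B_m$ are positive definite. Let $\Theta_i$ be the sum of $\operatorname{tr}B_i^{-k}$ over the $2n$ sequences. Then $\Theta_0\le\frac14D(4/\delta)^k$. We stop when $\Theta_i$ first exceeds $D(4/\delta)^k$, and use the density $1$ afterwards.

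Suppose we have not stopped before step $i$, and all matrices $B=B_{i-1}$ are positive definite. Put $\tau_0:=4D/\delta$, and let $\tau(x)$ be the maximum of $e^*B^{-1}e$ over the $2n$ sequences. Then $\|B^{-1}\|\le\tau_0$. By Jensen's inequality, $(e^*B^{-1}e)^k\le D^{k-1}e^*B^{-k}e$, so
$$
\int\tau^kd\mu_X\le D^{k-1}\Theta_{i-1}\le\tau_0^k .
$$
Take $\pi_i$ proportional to $1+\tau/\tau_0$. The normalizing constant is at most $2$, so $\pi_i\ge1/2$ and $c_i\tau(\xi^i)\le2\tau_0$.

We have $B_i=B^{1/2}(\mathrm{Id}-Z)B^{1/2}$, where
$$Z=m^{-1}B^{-1/2}\big(\pm c_i\,ee^*(\xi^i)-F\big)B^{-1/2}.$$
Here $F$ is Hermitian and determined by the past, and $\|F\|\le2$. Using $(Z_1+Z_2)^2\preceq2Z_1^2+2Z_2^2$, we obtain
$$
\|Z\|\le\frac{4\tau_0}m\le\frac1{8k},\qquad\mathbb E_iZ=-\frac\delta{2m}B^{-1},\qquad\mathbb E_iZ^2\preceq\frac{12\tau_0}{m^2}B^{-1}.
$$
In particular, $B_i$ is positive definite. For $|z|\le1/(8k)$ we have $(1-z)^{-k}\le1+kz+2k^2z^2$. Together with (4.2), this gives
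$$
\mathbb E_i\operatorname{tr}B_i^{-k}\le\operatorname{tr}B^{-k}+\Big(\frac{24k^2\tau_0}{m^2}-\frac{k\delta}{2m}\Big)\operatorname{tr}B^{-k-1}\le\operatorname{tr}B^{-k}.
$$
So the stopped sequence $\Theta_i$ is a nonnegative supermartingale. The probability of stopping is therefore at most $1/4$. ∎

### 5.2 An auxiliary point set

**Lemma 5.3.** *There is a family $X$ of $Gm$ points with the following properties.*

(a) *Inequality (4.1) holds for all $m$-term polynomials in $\Psi(Q_{\Lambda\ell})$. For all $f\in\Psi(Q_{\Lambda\ell})$,*
$$
\|f\|_X\ll|f|_2+A(f),\qquad|f|_2\ll\|f\|_X+A(f).\tag{5.3}
$$

(b) *On the admissible pairs of each type there is a scheme $E_t\subset X$ of cost $\ll\varepsilon^2\lambda^{11}$ such that*
$$
\#E_t\le G^9m/t^2,\qquad\sum_tt^2\,\#\big((X\cap P_t)\setminus E_t\big)\ll\varepsilon^2\lambda^{10}m .
$$

*Proof.* Let $X$ consist of $Gm$ independent uniform points. By Theorem 4.1, the first assertion of (a) holds with probability $1-o(1)$. To deduce (5.3), split $f$ into $m$-term pieces in decreasing order of the moduli of its coefficients. The norms $|\cdot|_2$ of all pieces but the first sum to at most $|f|_1/\sqrt m\le A(f)$. Now apply (4.1) and Condition B to each piece.

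Consider a type with $j$ high. Apply Lemma 5.1 to $v$ on the constant scheme $X$, with $R=m^2$ and $\eta=1/4$. Put $E_t:=\{x\in X:|v_t(x)|\ge3t/4\}$. The cost is $\ll\varepsilon^2\lambda h_j\le\varepsilon^2\lambda^{11}$. Also $E_t\supset X\cap P_t$, and $\#E_t\le4Gm\|v\|_X^2/t^2$. This proves (b) for such types.

For the rest of the proof, fix a type with $j$ low and write $\gamma:=\gamma_j$.

**Step 1: geometry.** For an admissible pair and a given $t$ put
$$
U_{\mathbf s}:=\{u_{\mathbf s}^*\ge t/(2\ell^d)\},\qquad U'_{\mathbf s}:=\{v_{\mathbf s}^*\ge t/(2\ell^d)\},
$$
$$
W'_t:=\bigcup_{\mathbf s}U'_{\mathbf s},\qquad W_t:=W'_t\cap\bigcup_{\mathbf s}U_{\mathbf s}.
$$
There are at most $\ell^d$ blocks. Hence $\{|v|\ge t/2\}\subset W_t'$ and $\{\min(|u|,|v|)\ge t/2\}\subset W_t$. By Condition C, each of the sums $\sum\mu(U_{\mathbf s})$ and $\sum\mu(U'_{\mathbf s})$ is at most $4K^2\ell^{2d}/t^2$.

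Let $r\ge1$. For every $\mathbf s,\mathbf s'$ with $U_{\mathbf s}$ and $U'_{\mathbf s'}$ nonempty, select the boxes $I\in\mathcal D_{\mathbf s\wedge\mathbf s'}$ with $\mu(I\cap U_{\mathbf s})\ge\mu(I)/r$. Let $C_t(r)$ be the union of all selected boxes. It increases with $r$.

The measures of the selected boxes sum to at most $r\ell^d\sum\mu(U_{\mathbf s})\le rG/t^2$. On a box that is not selected, (3.1) gives $\mu(I\cap U_{\mathbf s}\cap U'_{\mathbf s'})\le\mu(I\cap U'_{\mathbf s'})/r$. Therefore
$$
\mu(W_t')\le\frac G{t^2},\qquad\mu(C_t(r))\le\frac{rG}{t^2},\qquad\mu(W_t\setminus C_t(r))\le\frac G{rt^2}.\tag{5.4}
$$

Admissibility gives $|\mathbf s\wedge\mathbf s'|\le\ell-\gamma$. So at most $rG2^{-\gamma}m/t^2$ boxes are selected. There are at most $m^2$ dyadic boxes of measure greater than $1/m$, and we may assign $L=1+n\ln(em^2)$ to a list of $n$ of them. Since $\gamma\ge\lambda^2$, for $r\le2^{\gamma/2}$ the scheme $C_t(r)$ has cost
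$$
\ll\varepsilon^2+\ell^2G2^{-\gamma/2}\ll\varepsilon^2.\tag{5.5}
$$

**Step 2: counting points.** For fixed $t$, the sets $U_{\mathbf s},U'_{\mathbf s}$ are described by two lists, each of at most $4K^2\ell^{2d}m/t^2$ boxes. So there are at most $\exp(Gm/(2t^2))$ configurations of these sets.

Let $Y$ be a family of independent uniform points. For a fixed set $Z$,
$$
\#(Y\cap Z)\le2\,\#Y\,\mu(Z)+Gm/t^2\tag{5.6}
$$
fails with probability at most $\exp(-Gm/t^2)$, because $\mathbb Ee^{\#(Y\cap Z)}\le e^{2\#Y\mu(Z)}$. Fix $r$. Then, with probability at least $1-1/\ell$, inequality (5.6) holds for all $t$, all admissible pairs, and all of the sets $W'_t$, $C_t(r)$, $C_t(r^2)$, $W_t\setminus C_t(r)$.

Put $r_i:=G^{6\cdot2^i}$. Let $i_*$ be the largest index with $r_{i_*}\le2^{\gamma/2}$. Then $0\le i_*\le\lambda$ and $r_{i_*}>2^{\gamma/4}$. Define
$$E_t:=X\cap C_t(r_0).$$
Its cost is bounded by (5.5). Its size is bounded as required by (5.4) and (5.6) with $Y=X$. The complement of $C_t(r_0)$ is the union of the sets
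$$
F_{t,i}:=C_t(r_{i+1})\setminus C_t(r_i)\quad(i<i_*),\qquad F_{t,i_*}:=\Omega\setminus C_t(r_{i_*}).
$$
We claim that for each $i$, with probability at least $1-2/\ell$, all admissible pairs satisfy
$$
\sum_tt^2\,\#(X\cap P_t\cap F_{t,i})\ll\varepsilon^2\lambda^9m.\tag{5.7}
$$
(The complementary event is a projection of a Borel set, hence measurable.) There are $O(\lambda^3)$ choices of the type and of $i$. So the claim, summed over $i$, proves the lemma.

**Step 3: proof of the claim.** Put $r:=r_i$. Generate $X$ by drawing a family $Y$ of $rGm$ independent uniform points, dividing it into $Gm$ groups of size $r$, and choosing one point uniformly from each group. Fix $Y$ for which the conclusions of Step 2 hold. By (5.4) and (5.6),
$$
\#(Y\cap C_t(r^2))\le\frac{r^4m}{t^2},\quad\#(Y\cap W_t')\le\frac{r^4m}{t^2},\quad\#\big(Y\cap(W_t\setminus C_t(r))\big)\le\frac{3G^2m}{t^2}.
$$
We construct a scheme $S_t\subset Y$, not depending on the choice of $X$, with cost $\ll\varepsilon^2\lambda^9\log r$ and
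$$
Y\cap P_t\cap F_{t,i}\subset S_t\subset W_t\setminus C_t(r).
$$
All applications of Lemma 5.1 in this construction have $\eta=1/4$.

If $i<i_*$, apply Lemma 5.1 to $u$ and $v$ on $Y\cap C_t(r^2)$, with $R=r^4$. Put
$$S_t:=\{y\in Y\cap F_{t,i}:\min(|u_t(y)|,|v_t(y)|)\ge3t/4\}.$$
By (5.5), the cost is $\ll\varepsilon^2\lambda\log r$.

If $i=i_*$, first apply Lemma 5.1 to $v$ on all of $Y$, with $R=m^2$. The sets $Y_t:=\{y\in Y:|v_t(y)|\ge3t/4\}$ lie in $W'_t$ and have cost $\ll\varepsilon^2\lambda h_j$. Next apply the lemma to $u$ on $Y_t$, with $R=r^4$, and put
$$S_t:=\{y\in Y_t\setminus C_t(r):|u_t(y)|\ge3t/4\}.$$
The cost is $\ll\varepsilon^2\lambda(h_j+\log r)\ll\varepsilon^2\lambda^9\log r$, since $h_j\le\lambda^8\gamma\le4\lambda^8\log_2r$.

In both cases the two inclusions follow from the accuracy $t/4$ of the approximations.

For a fixed $S\subset Y$, independence of the choices gives $\mathbb E\,r^{\#(X\cap S)/2}\le\exp(\#S/\sqrt r)$. By (R2), with probability at least $1-1/\ell$,
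$$
\tfrac12\ln r\cdot\#(X\cap S_t)\le\#S_t/\sqrt r+x_t(S_t)
$$
for all $t$ and all admissible pairs. Multiply by $t^2$ and sum. As $\sqrt r\ge G^3$, the first terms on the right contribute at most $3\ell m/G\le\varepsilon^2m$. The second terms contribute $\ll\varepsilon^2\lambda^9m\log r$. This proves (5.7). ∎

### 5.3 Proof of Theorem 5.1

Take $X$ from Lemma 5.3 and put $\delta:=\lambda^{-3}$.

**Subspaces.** For low $j$ and $z\in\mathbb Z^{d-1}$ let
$$
\Sigma_{j,z}:=\{\mathbf s:\ |\mathbf s|\le j,\ [s_i/\gamma_j]=z_i\text{ for }i=1,\dots,d-1\}.
$$
Let $V_{j,z}$ be the span of the blocks indexed by all $\Sigma_{j,z'}$ with $\|z'-z\|_\infty\le1$. At most $(\ell+2)^d$ of these spaces are nonzero. By (3.3), each has dimension at most $2(3\gamma_j)^{d-1}2^j\ll m\lambda^{-8}$. By Conditions A, B and (4.1), Lemma 5.2 applies to them with $D\ll m\lambda^{-8}$ and $k\ll\lambda$.

**Test functions.** For each type, apply Lemma 5.1 to $u$ and $v$ on the sets $E_t$ of Lemma 5.3, with $\eta=\delta$ and $R=G^9$. For $x\in X$, let $t(x)$ be the largest $t$ such that $x\in E_t$ and $\min(|u_t(x)|,|v_t(x)|)\ge t/2$, if there is one. Put
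$$
Z_t:=\{x:t(x)=t,\ \max(|u_t(x)|,|v_t(x)|)\le t/\delta\},\qquad\phi_t:=u_t\bar v_t\mathbf 1_{Z_t}.
$$
The sets $Z_t$ are disjoint, and $|\phi_t|\le t^2/\delta^2$. By (R1), the scheme $\phi_t$ has cost
$$\ll\varepsilon^2(\lambda^{11}+\delta^{-2}\lambda^2)\ll\varepsilon^2\lambda^{11}.$$

Write $y_-:=\min(|u|,|v|)$ and $y_+:=\max(|u|,|v|)$. We claim that on $X$ we have $\sum_t|\phi_t|\le4y_+^2$ and
$$
\Big|u\bar v-\sum_t\phi_t\Big|\le12\delta y_+^2+\frac4\delta\Big(\ell^{-2}+\sum_tt^2\mathbf 1_{P_t\setminus E_t}\Big).\tag{5.8}
$$

On $Z_t$ we have $t\le4y_-$. So $|u_t|,|v_t|\le2y_+$, and the error is at most $2\delta ty_++\delta^2t^2\le12\delta y_+^2$.

Outside all $Z_t$, the error is $y_-y_+\le\delta y_+^2+y_-^2/\delta$. This gives (5.8) if $y_-<2/\ell$. Otherwise choose $\tau\in\mathcal H$ with $\tau\le y_-<2\tau$. If $x\notin E_\tau$, the same bound again gives (5.8). If $x\in E_\tau$, then $t(x)\ge\tau$. Since $x\notin Z_{t(x)}$, it follows that $y_+\ge\tau/(2\delta)$, and so $y_-y_+\le4\delta y_+^2$. The claim is proved.

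**Choice of $\nu$.** Apply Lemma 5.2(b) to $\pm\operatorname{Re}\phi_t$ and $\pm\operatorname{Im}\phi_t$, using (R2). The total failure probability over all types is $O(\lambda^2/\ell)$. We can therefore fix $\nu$ that satisfies Lemma 5.2(a) and, for every admissible pair,
$$
\sum_t\Big|\int\phi_t\,d(\nu-\mu_X)\Big|\ll\delta\|y_+\|_X^2+\delta^{-3}\varepsilon^2\lambda^{11}\ll\delta .
$$
Put
$$T(u,v):=\int u\bar v\,d(\nu-\mu_X),\qquad\Delta:=\sup_{\|f\|_*\le1}|T(f,f)|<\infty.$$
The measure $\nu+\mu_X$ has atoms at most $4/m$ and total mass at most $4$. By (5.3), $\int y_+^2\,d(\nu+\mu_X)\ll1+\Delta$. Integrating (5.8) and using Lemma 5.3(b), we find
$$
|T(u,v)|\ll\delta(1+\Delta)\qquad\text{for every admissible pair.}
$$

**Removing admissibility.** Let $u\in\mathcal B_{j'}$ and $v\in\mathcal B_j$, where $j'\le j$ and $j$ is low. Denote by $u^z,v^z$ their parts corresponding to $\Sigma_{j,z}$. Then $T(u,v)$ is the sum of $9^{d-1}$ expressions of the form
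$$\sum_{z,z'}T(u^z,v^{z'+e}).$$
In each of them, $e\in\{-1,0,1\}^{d-1}$ is fixed, and $z,z'$ run over one residue class modulo $3$.

By Lemma 5.2(a), the terms with $z=z'$ contribute $\ll\delta\sum_z|u^z|_2|v^{z+e}|_2\ll\delta$. The other terms sum to
$$
4\,\mathbb E\,T\Big(\sum_{z\in S}u^z,\ \sum_{z'\notin S}v^{z'+e}\Big),
$$
where $S$ contains each $z$ of the residue class independently with probability $1/2$. For $z\ne z'$ we have $\|z-z'-e\|_\infty\ge2$, so every pair under this expectation is admissible. Thus $|T(u,v)|\ll\delta(1+\Delta)$ on all of $\mathcal B_{j'}\times\mathcal B_j$.

A function with $\|f\|_*\le1$ is a sum of $O(\lambda)$ elements of the sets $\mathcal B_j$, and $T$ is Hermitian. Hence $\Delta\ll\lambda^2\delta(1+\Delta)$, which gives $\Delta\ll1/\lambda$. Consequently
$$\big|\|f\|_{L_2(\nu)}-\|f\|_X\big|\ll\lambda^{-1/2}\big(|f|_2+A(f)\big).$$
Together with (5.3), this proves the theorem. ∎

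### 5.4 Proof of Theorem 1.2

Take $\Lambda:=\lceil2+2\kappa/a\rceil$, and sample on the support of the measure $\nu$ from Theorem 5.1. It suffices to bound $\|f\|_p$, where $f$ is the difference of two functions of the class with the same samples. Such an $f$ vanishes on the support of $\nu$, and $|f_j|_\beta\ll2^{-aj}\max(j,1)^{(d-1)b}$.

**The case $p=2$.** Put
$$
M_0:=m^{-a}\ell^{\max\{(d-1)a,\kappa\}},\quad E:=m^{-\kappa}\ell^{(d-1)b}M_0,\quad g:=\sum_{j\le\Lambda\ell}f_j,\quad\sigma:=|g|_2 .
$$
By the choice of $\Lambda$, we have $|f-g|_1\ll E$. Hence $\|g\|_{L_2(\nu)}\ll E$, and Theorem 5.1 gives $\sigma\ll E+A(g)$.

Let $n$ be the largest integer with $\#Q_n\le m\lambda^{-26}$. Then $2^n\asymp m\lambda^{-26}\ell^{1-d}$, and $w_j=1$ for $j\le n$. These layers contribute at most $\sigma/\lambda$ to $A(g)$, which is absorbed by the left side.

For $n<j\le\Lambda\ell$ we use Hölder's inequality in the form
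$$|f_j|_1\le|f_j|_\beta^{1/(2\kappa)}|f_j|_2^{1-1/(2\kappa)}.$$
If $n<j\le J$, then $2^{-j}\ll\lambda^{26}h_j^{d-1}/m$. Since $1\le h_j\le\ell$, it follows that
$$w_j^{2\kappa}2^{-aj}\ll\lambda^{26a}m^{-a}\ell^\kappa h_j^{(d-1)a-\kappa}\le\lambda^{26a}M_0.$$
There are $O(\lambda)$ such $j$. For $j>J$ we have $w_j^{2\kappa}2^{-aj}\le m^{-a}2^{-a(j-J)}$. Summing over $j$, we obtain
$$
\sigma\ll E+(\lambda^CE)^{1/(2\kappa)}\sigma^{1-1/(2\kappa)}.
$$
Therefore $|f|_2\ll E':=\lambda^CE$. By Condition B, this proves (1.2) for $p=2$.

**The case $p>2$.** We first show that
$$
\|f_j\|_p\ll2^{j\theta}|f_j|_2.\tag{5.9}
$$
Let $p=2r\ge4$ and $|\mathbf s|=|\mathbf s'|=j$. Condition C gives $\|f^*_{\mathbf s}\|_r\le K2^{j(1/2-1/r)}|f_{\mathbf s}|_2$. By (3.1),
$$
\|f_{\mathbf s}^*f^*_{\mathbf s'}\|_r\le2^{|\mathbf s\wedge\mathbf s'|/r}\|f_{\mathbf s}^*\|_r\|f^*_{\mathbf s'}\|_r\ll2^{2j\theta}2^{-\|\mathbf s-\mathbf s'\|_1/p}|f_{\mathbf s}|_2|f_{\mathbf s'}|_2 .
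$$
Summing over $\mathbf s,\mathbf s'$ bounds $\|f_j\|_p^2$ and gives (5.9). For $2<p<4$, use Hölder's inequality between $L_2$ and $L_4$.

Choose an integer $j_1\asymp\ell$ with $2^{-(a+\kappa)j_1}\ell^{(d-1)b}\asymp E'$. For $j\le j_1$ use (5.9). For $j>j_1$ use
$$
\|f_j\|_p\le\|f_j\|_2^{1-2\theta}|f_j|_1^{2\theta}\ll(E')^{1-\theta/\kappa}|f_j|_\beta^{\theta/\kappa}.
$$
Both sums are bounded by a multiple of
$$2^{j_1\theta}E'\asymp\ell^{(d-1)b}\big(E'\ell^{-(d-1)b}\big)^\omega.$$
This is (1.2). ∎

### 5.5 Proof of Theorem 1.3

The class is symmetric. So if one of its elements $f$ vanishes at the sample points, the error of every recovery map is at least $\|f\|_p$. We also use the following consequence of the definition of the class:
$$
f\in\Psi(Q_n),\ \ |f_j|_\beta\le H2^{a(n-j)/2}\ \ (j\le n)\quad\Longrightarrow\quad cH^{-1}2^{-an}n^{(d-1)b}f\in\mathbf W^{a,b}_{A_\beta}(\Psi).\tag{5.10}
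$$

**Proof of (i).** Take the least $n$ with $\#Q_n>m$, so that $2^n\asymp m\ell^{1-d}$. Some $f\in\Psi(Q_n)$ with $|f|_2=1$ vanishes at the sample points. Since $|f|_\beta\ll m^\kappa$, the bound follows from (5.10).

**Proof of (ii).** Let $2^n=2m$, and identify the dyadic intervals of length $2^{-n}$ with $\mathbb F_2^n$. The intervals containing no first coordinate of a sample point form a set $A_0$ of density at least $1/2$.

Suppose that $A_i\subset A_0$ has density $\alpha_i\ge2^{1-2^{i+1}}$ and is invariant under an $i$-dimensional subspace. By averaging, some $y$ outside this subspace gives a set $A_{i+1}:=A_i\cap(A_i+y)$ of density at least $\alpha_i^2-2^{i-n}$. This is at least $2^{1-2^{i+2}}$ as long as $5\cdot2^i\le n$. Hence $A_0$ contains an affine subspace of size $2^k\asymp n$.

Let $f(x_1)$ be the indicator of the corresponding union of intervals. It has $2^{n-k}$ nonzero Walsh coefficients, each of modulus $2^{k-n}$. Also $\|f\|_p=2^{(k-n)/p}$. By (5.10), the error is
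$$\gg2^{-an}n^{(d-1)b}2^{(k-n)(\kappa-\theta)}\asymp\mathcal E_m(\kappa-\theta).$$

**Proof of (iii).** Choose integers $n,h$ with $2^n\asymp m\lambda^3/\ell$ and $2^h\asymp\ell^{\kappa/(a+\kappa)}$. Consider the partitions $\mathcal D_{(s,n-s)}$ with $s$ divisible by $h$. List all their boxes as $I_1,\dots,I_N$, in order of decreasing $s$. Then $N\gg m\lambda^2$. Let $z_k\in\{0,1\}^m$ record which sample points lie in $I_k$. We claim that for some $k$,
$$
z_k=\sum_{i<k}c_iz_i\qquad\text{with}\quad\sum_i c_i^2\le1.\tag{5.11}
$$

Suppose not. Let $\Pi_k$ be the product of the nonzero eigenvalues of $\sum_{i\le k}z_iz_i^{\mathsf T}$, with $\Pi_0=1$. If $z_k$ lies in the span of its predecessors, then $\Pi_k/\Pi_{k-1}=1+\min\sum c_i^2>2$, where the minimum is over all representations of $z_k$. Otherwise, $\Pi_k/\Pi_{k-1}$ is the squared distance from $z_k$ to that span.

There are at most $m$ ratios of the second kind. Their product is the Gram determinant of independent integer vectors, so it is at least $1$. Thus $\Pi_N\ge2^{N-m}$. On the other hand, the final matrix has trace at most $m(n+1)$, which gives $\Pi_N\le(e(n+1))^m$. This contradiction proves (5.11).

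Let $I_k\in\mathcal D_{(s,n-s)}$, and consider the $2^h$ dyadic vertical strips of width $2^{-s-h}$ that meet $I_k$. Each earlier box of a different shape lies inside such a strip or is disjoint from it. Choose a strip $S$ for which the sum of $c_i^2$ over these boxes inside $S$ is at most $2^{-h}$. The function
$$
f:=\mathbf 1_S\Big(\mathbf 1_{I_k}-\sum_{i<k}c_i\mathbf 1_{I_i}\Big)=f^0+f^1
$$
vanishes at the sample points. Here $f^0$ collects the boxes of the same shape as $I_k$.

The function $f^0$ has at most $2^{n+h}$ Walsh terms, all in $Q_{n+h}$, and $|f^0|_2^2\le2^{1-n-h}$. The function $f^1$ lies in $\mathcal W^2(Q_n)$. A block at level $j$ occurs for at most $n-j+1$ shapes, so $|f^1_j|_2^2\le(n-j+1)2^{-n-h}$. Apply (5.10) to $f^0$ and to $f^1$, using $2^{h(a+\kappa)}\asymp\ell^\kappa$. We find that
$$c\,2^{(n+h)(1/2-a-\kappa)}\ell^bf\in\mathbf W^{a,b}_{A_\beta}(\mathcal W^2).$$

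On the box $I_k\cap S$ we have $f^0=1$. For $i\ge1$, this box meets at most $2^{h(i-1)}$ listed boxes of width $2^{-s-ih}$, and each covers the fraction $2^{-h(i-1)}$ of it. By the Cauchy–Schwarz inequality, the mean of $f^1$ over $I_k\cap S$ has modulus at most $2^{(1-h)/2}\le1/2$. Hence $\|f\|_p\ge\frac12\,2^{-(n+h)/p}$, and the error is $\gg\ell^b2^{-(n+h)(a+\kappa-\theta)}$. Since $2^{n+h}\asymp m\lambda^3\ell^{-a/(a+\kappa)}$, part (iii) follows.

**Proof of (iv).** Choose a power of two $\eta$ with $\frac14\ln m\le m\eta\le\frac12\ln m$. By the coupon collector theorem, with probability tending to one some dyadic interval of length $\eta$ contains no first coordinate of a sample point.

For $\mathcal W^d$, let $f(x_1)$ be the indicator of this interval. For $\mathcal T^d$, let it be a fixed smooth bump rescaled to the interval. In both cases $\|f\|_p\asymp\eta^{1/p}$, and for every fixed $r>0$,
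$$|f_j|_\beta\ll\eta\,2^{j/\beta}\min\{1,(2^j\eta)^{-r}\}.$$
Thus $c\,\eta^{a+1/\beta-1}(\log m)^{(d-1)b}f$ belongs to the class. Its $L_p$ norm is $\asymp\mathcal E_m(a+\kappa-\theta)=\mathcal E_m(\omega(a+\kappa))$. ∎

**Remark 5.1.** Theorem 1.2 is false under Conditions A and B alone. Enumerate the Walsh functions of the single variable $x_1$, in Paley order, along $Q_0\subset Q_1\subset\dots$. The function from the proof of (ii) then lies in $\Psi(Q_{n'})$ with $2^{n'}\asymp m\ell^{1-d}$. For $p=2$, (5.10) gives the lower bound $\mathcal E_m((d-1)a+\kappa)$, which exceeds (1.2).
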